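# LIMIT HOLD 'EM: BOUNDS FOR ESTIMATING THE COMMON COMPONENT UNDER ORTHOGONAL INNOVATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies how far the first stage of the Texas Hold 'Em algorithms can be improved. In their model, $J$ sensors observe a common $k$-sparse vector in $\mathbb R^N$ plus $s$-sparse innovations that are pairwise orthogonal with norm $\kappa$. Averaging estimates the common vector to within $O(\kappa/\sqrt J)$. We show that with unlimited measurements, the best worst-case error is exactly $\kappa/\sqrt J$ for even $J\le 2^s$ and is zero for $J>2^s$. If $J\le2^s$ and each sensor shares $m$ nonadaptive, noiseless linear measurements, then every randomized scheme has worst-case squared error at least of order

$$\frac{\kappa^2}{J}\left(1+\frac{\min(k,s)\min(J,s)}{Jm}\right).$$

We attain this within a factor $O(\log N)$ once $m\ge C(1+k/J)\log N$. For $k\le s^{1-\eta}$ with $\eta>0$ fixed, and $s\le J\le ks$, error $C_0\kappa/\sqrt J$ costs $\Theta(ks\log 2s)$ shared measurements in total, where $C_0$ is a large constant.

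**Index Terms**— Distributed compressive sensing, minimax lower bounds, random orthogonal matrices

## 1. INTRODUCTION

Distributed compressive sensing (DCS) concerns the acquisition of related signals by separate sensors [2, 3]. In one standard model, sensor $j$ observes $x_j=z_c+z_j$, where $z_c$ is a $k$-sparse global effect and $z_j$ is an $s$-sparse local one. The Texas Hold 'Em algorithm of Schnelle et al. [1] averages *community* measurements from $J$ sensors, estimates $z_c$, and broadcasts the estimate. For orthogonal innovations of norm $\kappa$, its analysis rests on the bound

$$\|\widehat z_c-z_c\|_2\le C\kappa/\sqrt J. \tag{1}$$

This is the part of the guarantee that needs collaboration: with the measurements allotted in [1, Theorem 3.1], each sensor could recover its own $x_j$ unaided.

Valsesia, Coluccia and Magli [4] obtained the same error floor for a related algorithm and attributed it to averaging. They also recovered the $x_j$ exactly by taking differences against one known signal. The measurement bounds in [2, 3, 5] likewise address recovery of the $x_j$. These works do not settle whether a different scheme could beat (1), or how many community measurements (1) requires.

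In this paper we answer the first question exactly and the second up to logarithms, with matching logarithms in two regimes. The floor is intrinsic until the network has more than $2^s$ sensors, at which point it disappears. The communication, however, can be reduced. The argument in [1] uses about $Jk$ shared measurements to obtain (1). For $k\le s$ and $J\le ks$, the optimal total is $k\min(J,s)$ up to logarithms. Thus averaging is nearly optimal for $J\le s$, and wastes a factor of about $J/s$ in the rest of this range.

The closest lower bounds concern independent noise. They cover a single sensor [6, 7] and distributed sparse mean estimation [8, 9], where the cost involves the product of the sparsity and the ambient dimension. They do not apply here, because our innovations are sparse and satisfy $J(J+1)/2$ exact quadratic equations that a decoder may exploit. Nor can we replace a random orthogonal matrix of order $d$ by a Gaussian one. For submatrices, that approximation holds in total variation only up to $o(d)$ entries [10], and we need order $d^2$. Our main tool is a shift inequality that holds in this larger range.

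Section 2 fixes the model. Section 3 proves the lower bounds, Section 4 gives the matching algorithm, and Section 5 discusses what remains open.

## 2. BACKGROUND

### 2.1. Compressive sensing

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $\|\cdot\|$ is the Euclidean or operator norm. A vector is $K$-sparse if it has at most $K$ nonzero entries. Let $\mathcal H_K$ retain the $K$ entries of largest magnitude, and put $\|\xi\|_{(K)}=\max_{|\Omega|\le K}\|\xi_\Omega\|$. For $K$-sparse $\theta$,

$$\|\mathcal H_K(\theta+\xi)-\theta\|\le2\|\xi\|_{(2K)}. \tag{2}$$

Indeed, on the union of the two supports, $\mathcal H_K(\theta+\xi)$ is at least as close to $\theta+\xi$ as $\theta$ is.

Let $\Gamma$ be a $T\times N$ standard Gaussian matrix with $T\ge CK\log(eN/K)$. The restricted isometry property [12] gives, with probability at least $0.95$,

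$$\|(I-T^{-1}\Gamma^{\top}\Gamma)u\|_{(2K)}\le\|u\|/4\quad\text{for all $2K$-sparse }u. \tag{3}$$

We also use two tail bounds for an $n\times r$ standard Gaussian matrix $G$ with $n\ge r\ge2$; see [13] and [14, Proposition A.3]. With $\nu=n-r+1$ and $t>0$,

$$\mathbb P(\|G\|>2\sqrt n+t)\le 2e^{-ct^2},\qquad \mathbb P(\|G^\dagger\|>te\sqrt n/\nu)\le t^{-\nu}. \tag{4}$$

### 2.2. Community measurements in DCS

We work in the coordinates of an orthonormal sparsity basis. Fix positive integers $k,s,J$, a length $N\ge\max(k,J+s)$, and $\kappa>0$. An ensemble $x_j=z_c+z_j$, $1\le j\le J$, is *admissible* if

$$\|z_c\|_0\le k,\qquad \|z_j\|_0\le s,\qquad \langle z_j,z_l\rangle=\kappa^2\delta_{jl}.$$

These are the signal assumptions of [1, Theorem 3.1], with the sparsities read as upper bounds.

A *scheme* uses a random seed, independent of the ensemble, to choose $m\times N$ matrices $\Phi_1,\dots,\Phi_J$ and a Borel decoder. The decoder sees every $\Phi_jx_j$. The matrices may be coordinated arbitrarily, so both the Averaged and the Combined Community algorithms of [1] are schemes.

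Let $\mathcal E(m)$ be the infimum of those $\epsilon$ for which some scheme satisfies $\mathbb P(\|\widehat z_c-z_c\|\le\epsilon)\ge2/3$ on every admissible ensemble. We write

$$k_*=\min(k,s),\qquad J_*=\min(J,s),\qquad \bar z=\frac1J\sum_jz_j.$$

In all proofs we rescale so that $\kappa=1$. Orthogonality and Bessel's inequality then give

$$\|\bar z\|=J^{-1/2},\qquad \sum_jz_j(i)^2\le1\quad\text{for every }i. \tag{5}$$

## 3. THE LIMITS OF TEXAS HOLD 'EM

### 3.1. The error floor

We begin with the Haar wavelet matrix $H_n$, whose extremal sparsity was studied by Cheon and Shader [15]. Its first column has all entries equal to $n^{-1/2}$. To obtain the other columns, split $\{1,\dots,n\}$ recursively into nearly equal halves. Each split contributes a unit vector that is supported on the set being split, is constant on each half, and sums to zero. Then $H_n$ is orthogonal, and each row has at most $1+\lceil\log_2n\rceil$ nonzero entries.

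Thus $2^{s-1}$ orthogonal $s$-sparse vectors can share a coordinate. The converse follows from the random-sign proof of Tuza's set-pair inequality [16].

**Lemma 3.1.** *In a family of pairwise orthogonal $s$-sparse vectors, at most $2^{s-1}$ are nonzero at any given coordinate.*

*Proof.* Keep the vectors that are nonzero at coordinate $i$, and negate some so that all are positive there. Give the other coordinates independent uniform signs. Each vector agrees with these signs on the rest of its support with probability at least $2^{-(s-1)}$. These events are disjoint, since two vectors that both agree have positive inner product. □

**Theorem 3.2.** *If $J\le2^s$, then*

$$\mathcal E(m)\ge\frac{\kappa}{\sqrt{2\lceil J/2\rceil}}\quad\text{for every }m,\qquad \mathcal E(N)\le\frac\kappa{\sqrt J}.$$

*If $J>2^s$, then $\mathcal E(N)=0$.*

*Proof.* With $m=N$ the decoder can see every $x_j$. Their average has error $J^{-1/2}$ by (5). If $J>2^s$, Lemma 3.1 shows that $x_j(i)=z_c(i)$ for a strict majority of the sensors, so the coordinatewise median is exact.

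For the lower bound, put $n=\lceil J/2\rceil\le2^{s-1}$ and $\delta=n^{-1/2}$. Let $z_1,\dots,z_J$ be distinct rows of $H_n\oplus H_n$, padded with zeros, and set

$$z_c=-\delta e_1,\qquad z_c'=\delta e_{n+1},\qquad z_j'=z_j-\delta(e_1+e_{n+1}).$$

The vector $z_j'$ is the image of $z_j$ under the signed permutation $e_1\mapsto-e_{n+1}$, $e_{n+1}\mapsto-e_1$. Hence both ensembles are admissible. They produce identical signals, while $\|z_c-z_c'\|=2/\sqrt{2n}$. Balls of radius less than $1/\sqrt{2n}$ about $z_c$ and $z_c'$ are disjoint, so they cannot both contain the output with probability $2/3$. □

### 3.2. A shift inequality

To account for limited measurements, we will use a random orthonormal frame as noise. The next lemma says that such a frame hides a shift about as well as Gaussian noise does, even when a constant fraction of each vector is observed. The proof bounds the moments of a score function, a strategy also used in [11]. The key step is to condition on a random subspace that contains the frame. This makes the score linear in the frame.

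**Lemma 3.3.** *Let $d$ be a multiple of $4$, and suppose $g\le d/4$, $2\le r\le d/8$ and $2\le p\le d/16$. Let $q_1,\dots,q_d$ be a uniformly random orthonormal basis of $\mathbb R^d$. Fix $r\times d$ matrices $F_1,\dots,F_g$, each with orthonormal rows, and put $Y=(F_aq_a)_{a\le g}$. For every $v\in\mathbb R^{gr}$ and every Borel set $R$,*

$$\mathbb P(Y+v\in R)^{1/p}\le\mathbb P(Y\in R)^{1/p}+C_1\sqrt{d/p}\,\|v\|, \tag{6}$$

*where $C_1$ is an absolute constant.*

*Proof.* Let $V=\operatorname{span}(q_1,\dots,q_{d/2})$, let $P$ project onto $V^\perp$, and put $A_a=F_aPF_a^\top$.

*Inverse moments.* Let $G$ be a $d\times r$ standard Gaussian matrix with upper half $G_1$. By rotation invariance, $A_a$ has the law of $(G^\top G)^{-1/2}G_1^\top G_1(G^\top G)^{-1/2}$. The inverse of this matrix has norm at most $\|G\|^2\|G_1^\dagger\|^2$. Since $4p\le d/4$ and $d/2-r+1\ge3d/8$, the bounds (4) show that $\|G\|$ and $\|G_1^\dagger\|$ have $L^{4p}$ norms at most $C\sqrt d$ and $C/\sqrt d$. By Cauchy–Schwarz,

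$$(\mathbb E\|A_a^{-1}\|^p)^{1/p}\le C. \tag{7}$$

*Integration by parts.* Fix $a\le g$ and condition on all $q_b$ with $b\le d/2$ and $b\ne a$. Then $q_a$ is uniform on the unit sphere of a fixed subspace of dimension $d/2+1$, whose projector is $P+q_aq_a^\top$. In particular, $\Sigma=A_a+Y_aY_a^\top$ is fixed by the conditioning. The conditional density of $Y_a$ is proportional to

$$(1-y^\top\Sigma^{-1}y)_+^{\beta/2},\qquad\beta=d/2-r-1.$$

It is continuously differentiable because $\beta>2$. At $y=Y_a$, its negative logarithmic gradient is

$$\frac{\beta\,\Sigma^{-1}Y_a}{1-Y_a^\top\Sigma^{-1}Y_a}=\beta A_a^{-1}Y_a,$$

as one checks by multiplying by $A_a=\Sigma-Y_aY_a^\top$. We integrate by parts and sum over $a$. For smooth compactly supported $f$, this gives

$$\mathbb E\langle v,\nabla f(Y)\rangle=\mathbb E[f(Y)\rho],\qquad \rho=\beta\sum_{a\le g}\langle u_a,q_a\rangle,\quad u_a=F_a^\top A_a^{-1}v_a. \tag{8}$$

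All terms are integrable by (7).

*Moments of $\rho$.* Now condition only on $V$. This fixes every $u_a$, and $q_1,\dots,q_g$ is a uniform orthonormal frame in $V$. Realize this frame by applying Gram–Schmidt to independent standard Gaussian vectors $\gamma_a\in V$. The Gram–Schmidt coefficients are independent of the frame, and the off-diagonal ones have mean zero. Hence

$$\mathbb E[\gamma_a\mid V,q_1,\dots,q_g]=\lambda_aq_a,\qquad \lambda_a=\mathbb E\chi_{d/2-a+1}\ge\sqrt{d/2-a}\ge\sqrt{d/4}.$$

So $\rho/\beta$ is a conditional expectation of $\sum_a\langle u_a,\gamma_a\rangle/\lambda_a$, which is centered Gaussian given $V$. Jensen's inequality yields

$$\mathbb E[|\rho|^p\mid V]\le\Big(\frac{4p\beta^2}{d}\sum_a\|A_a^{-1}\|^2\|v_a\|^2\Big)^{p/2}.$$

Minkowski's inequality in $L^{p/2}$ and (7) now give $\|\rho\|_{L^p}\le C_1\sqrt{pd}\,\|v\|$.

*Shifting.* Suppose also that $0\le f\le1$, and set $\phi(t)=\mathbb Ef(Y+tv)$. By (8) and Hölder's inequality, $|\phi'|\le\phi^{1-1/p}\|\rho\|_{L^p}$. Integrating gives $\phi(1)^{1/p}\le\phi(0)^{1/p}+\|\rho\|_{L^p}/p$. Finally, approximate $\mathbf 1_R$ by such functions in $L^1$ of the sum of the laws of $Y$ and $Y+v$. □

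We use the lemma in the following form. Let $R_1,\dots,R_\ell$ be disjoint Borel sets, with $\ell,d\ge3000$, and put

$$p=\min\{\log(\ell/20),\,d/16\}\ge5,\qquad c_1=(10C_1)^{-2}. \tag{9}$$

At most $\ell/20$ indices have $\mathbb P(Y\in R_i)>20/\ell$. For every other index, (6) gives

$$d\|v\|^2\le c_1p\quad\Longrightarrow\quad\mathbb P(Y+v\in R_i)\le(e^{-1}+0.1)^p<1/20. \tag{10}$$

### 3.3. Performance bounds

At most $s$ orthogonal vectors fit inside $s$ coordinates. The wavelet matrix lets us go further: a whole group of sensors can carry the same noise vector on those coordinates, with orthogonality restored by a few entries elsewhere. Averaging within such a group does not reduce the noise.

**Theorem 3.4.** *Suppose $J\le2^s$. Then for every $m$,*

$$\mathcal E(m)^2\ge\frac{c\kappa^2}{J}\left(1+\frac{k_*J_*\log(es/k_*)}{Jm}\right). \tag{11}$$

*If also $Jm\le cs$, the logarithm may be replaced by $\min\{s,\log(eN/k_*)\}$. If $Jm<k$, then $\mathcal E(m)=\infty$.*

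*Proof.* Theorem 3.2 supplies the first term of (11). Let $c_0$ be a sufficiently small absolute constant. If $Jm>c_0sJ_*$, that term already implies (11), since $k_*\log(es/k_*)\le s$.

Assume therefore that $Jm\le c_0sJ_*$. This forces $s\ge1/c_0$ and $J\le s^2$. We construct a random admissible ensemble on which every deterministic scheme has large error with probability at least $0.7$. Averaging over the seed then gives the bound for randomized schemes.

*The innovations.* Put

$$d=4\lfloor s/8\rfloor,\qquad g=\min(J,d/4),\qquad r=\max(2,m\lceil J/g\rceil).$$

Then $s/3\le d\le s/2$, $g\ge J_*/12$, and $r\le2Jm/g\le d/8$. Call the first $d$ coordinates the *core*, and draw the basis of Lemma 3.3 there. Divide the sensors into $g$ nonempty groups of sizes $n_a\le\lceil J/g\rceil$. For sensor $j$ in group $a$, define

$$z_j=n_a^{-1/2}q_a+\omega_j.$$

Here $\omega_j$ is that sensor's row of $H_{n_a}$ with the first entry deleted, placed on $n_a-1$ coordinates outside the core that are reserved for the group.

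Within a group, $\langle\omega_j,\omega_l\rangle=\delta_{jl}-1/n_a$, and different groups are orthogonal. So the $z_j$ are orthonormal. Each has at most $d+\lceil\log_2J\rceil\le s$ nonzero entries, and together they use $d+J-g\le N$ coordinates.

*The common component.* Put $k_0=\min(k_*,\lfloor d/3000\rfloor)$ and $\ell=\lfloor d/k_0\rfloor$, and define $p$ by (9). Then $k_0\ge ck_*$ and $p\ge c\log(es/k_*)$. Choose $k_0$ disjoint blocks of $\ell$ core coordinates. They cover at least half of the core. Independently select a uniform index $i_t$ in each block, and set

$$z_c=\alpha\sum_{t=1}^{k_0}e_{i_t},\qquad\alpha^2=\frac{c_1p}{40Jr}.$$

*The observations.* Fix a deterministic scheme. Choose an $r\times d$ matrix $F_a$ with orthonormal rows whose row space contains the core parts of all measurement rows of group $a$. The $\omega_j$ are deterministic, so the data are a fixed function of

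$$\big(F_a(q_a+\sqrt{n_a}\,z_c)\big)_{a\le g}=Y+\sum_tv^{(i_t)},\qquad v^{(i)}=(\alpha\sqrt{n_a}F_ae_i)_{a\le g}.$$

Call $i$ *heavy* if $d\|v^{(i)}\|^2>c_1p$. Since $\sum_{i\le d}\|v^{(i)}\|^2=\alpha^2Jr$, at most $d/40$ coordinates are heavy. They make up at most $1/20$ of the union of the blocks.

*The error.* Guess $i_t$ to be the position of the largest entry of $\widehat z_c$ in block $t$, breaking ties by a fixed rule. Condition on the indices in the other blocks. The guess is then a function of $Y+v^{(i_t)}$, with disjoint decision regions $R_i$. By (10), it is correct with probability less than $1/20$, unless $i_t$ is heavy or is one of at most $\ell/20$ exceptional indices.

The expected fraction of correct guesses is therefore at most $3/20$. By Markov's inequality, at least half of the guesses are wrong with probability at least $0.7$. Each wrong block contributes at least $\alpha^2/2$ to the squared error, so on this event

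$$\|\widehat z_c-z_c\|^2\ge\frac{k_0\alpha^2}{4}\ge\frac{c\,k_*J_*\log(es/k_*)}{J^2m}.$$

This proves (11).

*The case $Jm\le c_0s$.* Now $g=J=J_*$, and every group has one sensor. Let the core be a uniformly random $d$-subset $S$ of $\{1,\dots,N\}$. Form the blocks in all of $\{1,\dots,N\}$, using $N$ in place of $d$ in the definitions of $k_0$ and $\ell$. Draw the $i_t$ independently of $S$, and take $\alpha^2=c_1p/(80Jm)$. Here $p\ge c\min\{s,\log(eN/k_*)\}$.

For a coordinate $i$, restrict $\Phi_j$ to the columns $S\cup\{i\}$. Let $\pi$ be the projection of $e_i$ onto the row space of this restriction, and put $\tau_j(i)=\|\pi\|^2=\pi(i)$. If $i$ is uniform in $\{1,\dots,N\}$, then given $S\cup\{i\}$ it is uniform in that set. The projector has trace at most $m$, so $\mathbb E\tau_j(i)\le m/d$.

This time call $i$ heavy if $\sum_j\tau_j(i)>40Jm/d$. In expectation over $S$, heavy coordinates again make up at most $1/20$ of the blocks. If $i$ is not heavy, every $\tau_j(i)\le1/2$. Take $u_j=\pi$ when $i\in S$, and $u_j=\pi_S/(1-\tau_j(i))$ otherwise. In both cases $u_j$ is supported on $S$, with

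$$\Phi_ju_j=\Phi_je_i,\qquad\|u_j\|^2\le2\tau_j(i).$$

Hence $v^{(i)}=(\alpha F_ju_j)_j$ satisfies $d\|v^{(i)}\|^2\le c_1p$. Given $S$ and the other indices, the data are one fixed affine function of $Y+v^{(i_t)}$ whenever $i_t$ is not heavy. The preceding error argument applies and gives squared error at least $k_0\alpha^2/4\ge ck_*p/(Jm)$, as claimed.

*The case $Jm<k$.* This case needs no assumption involving $c_0$. Take $z_j=e_j$, and give the first $k$ entries of $z_c$ independent $\mathcal N(0,\sigma^2)$ values. Some unit vector on those coordinates is annihilated by every $\Phi_j$. The component of $z_c$ along it is independent of the data. So the error is at most $\epsilon$ with probability at most $\epsilon/\sigma$, and $\sigma$ is arbitrary. □

## 4. THE SAMPLED COMMUNITY ALGORITHM

### 4.1. Sampling coordinates

A dense measurement is disturbed by the whole of an innovation. By (5), a single coordinate at a random sensor is disturbed by only $\kappa/\sqrt J$ in root mean square. Sparsity lets us collect such samples for all $N$ coordinates at once.

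The procedure SAMPLE$(n,w)$ uses $2h$ measurements per sensor. Each coordinate $i$ independently draws $n$ uniform sensors $j(i,1),\dots,j(i,n)$ with replacement. Sensor $j$ applies a $2h\times N$ Vandermonde matrix with distinct nodes, after zeroing the columns of the coordinates that did not draw $j$. The decoder subtracts the measurements of a vector $w$ and solves for an $h$-sparse vector at each sensor. The sensors do not need to know $w$.

**Lemma 4.1.** *Suppose $w$ is fixed, every $x_j-w$ is $D$-sparse, and $h\ge e^2Dn/J$. With probability at least $1-Dne^{-h}$, SAMPLE$(n,w)$ returns all the values $x_{j(i,l)}(i)-w(i)$.*

*Proof.* Any set of at most $2h$ Vandermonde columns is independent. So decoding succeeds unless some sensor is drawn by $h+1$ of the nonzero coordinates of its vector $x_j-w$. This has probability at most

$$J\binom D{h+1}\Big(\frac nJ\Big)^{h+1}\le Dn\Big(\frac{eDn}{Jh}\Big)^h\le Dne^{-h}.\qquad\square$$

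Let $L=\Theta(\log2s)$ be the least positive odd integer with $2s^2(3/4)^{(L-1)/2}\le0.1$, and set

$$h=\lfloor m/4\rfloor,\qquad K=\min(10k_*,N),\qquad b=\min\Big\{k_*,\Big\lfloor\frac{Jh}{11e^2sL}\Big\rfloor\Big\}.$$

If $J\ge2^{s+1}$, take $b=1$ instead.

**Algorithm 1** Sampled Community

1. If $k\le s$, set $w=0$. Otherwise run SAMPLE$(1,0)$ and let $w(i)$ be the sample of coordinate $i$.
2. Use fresh randomness in one of the following branches.
   - If $J\ge s$, run SAMPLE$(bL,w)$. Split each coordinate's samples into $L$ batches of size $b$ and take the median of the batch means. Apply $\mathcal H_K$ to obtain $\widehat\theta$.
   - If $J<s$, take $2h$ independent standard Gaussian measurements per sensor. Stack their rows into $\Gamma$ and their values, less $\Gamma w$, into $y$. With $T=2hJ$ and $\theta^0=0$, iterate $\theta^{n+1}=\mathcal H_K(\theta^n+T^{-1}\Gamma^\top(y-\Gamma\theta^n))$. Set $\widehat\theta=\theta^n$ at the first $n\ge1$ with $2^{-n}\|\theta^1\|\le\kappa/\sqrt J$.
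3. Output $\widehat z_c=w+\widehat\theta$.

All measurements are chosen in advance and sent in one round. The median of means is classical [17], and robust coordinatewise aggregation is used for shared parameters in [18]. The second branch is the Combined Community variation proposed in [1], decoded by iterative hard thresholding [19].

### 4.2. Performance bounds

**Theorem 4.2.** *Let $\Lambda=\log2s$ if $J\ge s$, and $\Lambda=\log(eN/k_*)$ if $J<s$. Suppose that*

$$m\ge C\log(k+s),\qquad Jm\ge C(k+k_*\Lambda). \tag{12}$$

*Then Algorithm 1 gives*

$$\mathcal E(m)^2\le\frac{C\kappa^2}{J}\left(1+\frac{k_*J_*\Lambda}{Jm}\right). \tag{13}$$

*If (12) holds and $J\ge2^{s+1}$, it gives $\mathcal E(m)=0$.*

*Proof.* Let $\mu_i$ be the fraction of sensors with $z_j(i)\ne0$, so that $\sum_i\mu_i\le s$. If $k>s$, Lemma 4.1 with $D=2k$ shows that Step 1 decodes correctly except with probability $0.01$. The sampled vector differs from $z_c$ in at most $s$ coordinates in expectation, and hence in at most $10s$ except with probability $0.1$.

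For either order of $k$ and $s$, we may thus condition on a value of $w$ for which $\theta=z_c-w$ is $K$-sparse. Every $x_j-w=\theta+z_j$ is then $11s$-sparse.

*The case $J\ge s$.* By (12), $b\ge1$. Lemma 4.1 applies with failure probability at most $11s^2Le^{-h}\le0.01$. It remains to analyze the true sample values, which are independent.

A batch mean at coordinate $i$ has expectation $\theta(i)+\bar z(i)$ and, by (5), variance at most $1/(Jb)$. Call the batch *bad* if its mean differs from $\theta(i)$ by more than

$$\epsilon_i=|\bar z(i)|+2/\sqrt{Jb}.$$

Let $\zeta_i$ be the probability of this event. Chebyshev's inequality gives $\zeta_i\le1/4$. A bad batch must contain a nonzero innovation entry, so also $\zeta_i\le b\mu_i$. A majority of the batches are bad with probability at most

$$2^L\zeta_i^{(L+1)/2}(1-\zeta_i)^{(L-1)/2}\le2b\mu_i(3/4)^{(L-1)/2}.$$

The sum over all $i$ is at most $0.1$, whatever the value of $N$. Outside this event, (2) and (5) give

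$$\|\widehat\theta-\theta\|\le\frac2{\sqrt J}+4\sqrt{\frac{2K}{Jb}}.$$

For $J<2^{s+1}$ we have $k_*/b\le1+Ck_*s\Lambda/(Jm)$, which proves (13). For $J\ge2^{s+1}$ we have $b=1$, and Lemma 3.1 gives $\mu_i\le1/4$. The same argument then works with $\epsilon_i=0$, so recovery is exact.

*The case $J<s$.* Let $\gamma_l$ be row $l$ of $\Gamma$, belonging to sensor $j(l)$, and put

$$\xi=\frac1T\sum_l\langle\gamma_l,z_{j(l)}\rangle\gamma_l.$$

Then $\mathbb E\xi=\bar z$. For a fixed unit vector $u$, the quantity $\langle u,\xi\rangle$ is an average of independent terms, each a product of two standard Gaussians. Bernstein's inequality [13] gives

$$\mathbb P(|\langle u,\xi-\bar z\rangle|>t)\le2e^{-cT\min(t^2,t)}.$$

Take a $1/2$-net of the unit sphere on each support of size $\min(2K,N)$. These nets have at most $e^{Ck_*\Lambda}$ points in total. By (12) and a union bound, with probability at least $0.95$,

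$$\Xi:=\|\xi\|_{(2K)}\le J^{-1/2}+C\sqrt{k_*\Lambda/T}.$$

When (3) also holds, (2) yields $\|\theta^{n+1}-\theta\|\le\frac12\|\theta^n-\theta\|+2\Xi$. Therefore $\|\theta^n-\theta\|\le2^{-n}\|\theta\|+4\Xi$. The first iteration also shows that $\|\theta\|\le2\|\theta^1\|+4\Xi$. At termination the error is at most $2J^{-1/2}+8\Xi$, which proves (13).

In either case the total failure probability is less than $1/3$. □

Suppose $J\le2^s$ and (12) holds. The bounds on $\mathcal E(m)^2$ in Theorems 3.4 and 4.2 then differ by at most a factor $O(\Lambda)$. They agree up to constants, for every $N$, in two regimes:

- $Jm\le cs$, where (12) guarantees $\Lambda\le s$;
- $J\ge s$ and $k\le s^{1-\eta}$, with constants depending on $\eta>0$.

**Corollary 4.3.** *Fix a sufficiently large constant $C_0$. Suppose $J\le2^s$, and let $m^\star$ be the least $m$ with $\mathcal E(m)\le C_0\kappa/\sqrt J$. With constants depending only on $C_0$,*

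$$c\big(k+k_*J_*\log(es/k_*)\big)\le Jm^\star\le C\big(k+k_*J_*\Lambda+J\log(k+s)\big).$$

*In particular, if $k\le s^{1-\eta}$ for a fixed $\eta>0$ and $s\le J\le ks$, then $Jm^\star=\Theta(ks\log2s)$.*

*Proof.* Theorem 3.4 requires both $Jm^\star\ge k$ and $Jm^\star\ge ck_*J_*\log(es/k_*)$. Any $m$ that satisfies (12) and $Jm\ge k_*J_*\Lambda$ suffices by (13). In the stated range, $\log(es/k)\ge1+\eta\log s$ and $J\log(k+s)\le ks\log2s$. □

## 5. DISCUSSION

For $J\le2^s$, the accuracy in (1) cannot be improved by more than a constant factor, even with full access to the signals. What can be improved is the number of measurements needed to reach it. Once $J\ge k+k_*s$, Algorithm 1 needs only $O(\log(k+s))$ measurements per sensor, regardless of the signal length. The proof of (13) uses orthogonality only through (5) and $\|z_j\|\le\kappa$. It therefore extends to any $s$-sparse innovations whose matrix has operator norm at most $\kappa$.

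Our lower bounds are worst-case statements about $z_c$, and they do not rule out exact recovery of the $x_j$. They also assume nonadaptive measurements in equal numbers per sensor. Interaction removes a logarithm in the independent-noise problem [9], and we do not know its effect here. Outside the two regimes identified above, a logarithmic gap can remain, and we have not determined the cost of exact recovery for $2^s<J<2^{s+1}$. Finally, the Vandermonde step relies on exact measurements, so noisy data would call for a stable sparse recovery matrix in its place.
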